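# Two-scenario cutting planes give a constant gap for multi-stage stochastic fixed-charge programs with one state variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case strength of cutting planes that combine a few scenarios of a multi-stage stochastic integer program. For fixed-charge programs with one state variable and nonnegative costs, we prove that an explicit family of inequalities, each involving at most two scenarios, leaves an integrality gap of at most 27. The bound holds on every scenario tree and for arbitrary capacities. The class includes single-item stochastic lot-sizing with backlogging, disposal and storage limits. For the basic capacitated lot-sizing model the bound is 21, and each inequality comes from one pairing step of Guan, Ahmed and Nemhauser. The gap is unbounded if scenarios are convexified one at a time. With two states that exchange flow, it is unbounded for any fixed number of scenarios. For $m$ states that share only their set-ups, on a tree of depth $T$, we prove the bound $O(\min\{m,\log(2mT)\})$.

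## 1 Introduction

This paper asks how far polyhedral knowledge of a deterministic model can be carried over to a scenario tree. Guan, Ahmed and Nemhauser [12] proposed a general method: take valid inequalities for individual scenarios, called path inequalities, and pair them to obtain tree inequalities. In their lot-sizing experiments, path inequalities left root gaps of about 2–9%, and tree inequalities reduced these to about 0.1–3%. They gave no worst-case guarantee, and their separation procedure for lot-sizing was a heuristic. Their results leave open whether the cuts remain strong as the tree grows, and how many scenarios a strong cut must combine.

We answer both questions for fixed-charge programs with one state variable and nonnegative costs. The state may be raised and lowered by activities with arbitrary capacities, unit costs and set-up costs, and it may be bounded from both sides at every node. We show that inequalities involving **two** scenarios bring the linear programming bound within a factor 27 of the optimum. Nothing in this factor depends on the number of stages, the number of scenarios or the data. The loss in the continuous costs can be reduced to $1+\varepsilon$ at the price of a factor $O(\varepsilon^{-2})$ in the set-up costs. A polynomial-time test either finds a violated inequality or certifies that the current fractional point can be rounded. For the lot-sizing model of [12] the factor is 21. In the uncapacitated case it is attained by the tree inequalities of [12] that are generated by at most two nodes.

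Two examples delimit the result. With one scenario at a time the gap is unbounded, even for two-stage uncapacitated lot-sizing. The same is therefore true of the Lagrangian bound from scenario decomposition [5]. With two states that exchange flow, no fixed number of scenarios gives a bounded gap. If several states share only their set-ups, however, two-scenario inequalities again give a bound independent of the number of scenarios.

Earlier polyhedral work on stochastic lot-sizing gave facets [13], the convex hull for two periods [10], mixing reformulations [9] and extended formulations for uncapacitated models [22]. The uncapacitated problem is solvable by dynamic programming [14], which also gives approximation schemes for related single-item models [15]. These results do not bound the gap left by the cuts, and we know of no earlier constant bound for general trees. For general two-stage covering programs with $K$ scenarios, Dey, Molinaro and Wang [8] proved a tight bound of $K$ for scenario-specific cuts. Byrka and Srinivasan [3] rounded multi-stage covering programs with a loss independent of the number of stages. Their model has no upper bounds on the state, and their general scheme satisfies each scenario with high probability. For deterministic covering and lot-sizing problems, knapsack-cover and flow-cover inequalities give constant gaps [4, 6, 16, 17].

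Our proof borrows several ideas. The treatment of large fractional values and the round-or-cut argument are due to Carr et al. [6]. Separate rounding of small and large contributions appears in [2, 7], and we round the small ones by systematic sampling [18]. Maintaining a distribution of integer states and changing a small part of it at each step is familiar from online rounding [1]. The new ingredient is Lemma 2, which rounds the large contributions on all paths and at all scales with constant loss.

Section 2 defines the model. Section 3 introduces the inequalities and states the main theorem, which is proved in Section 4. We apply it to stochastic lot-sizing in Section 5 and consider several state variables in Section 6. Section 7 lists open questions.

## 2 Notation and Preliminaries

### 2.1 Multi-stage stochastic fixed-charge programs

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a finite tree with root $0$. Let $\mathcal P(i)$ be the set of nodes on the path from $0$ to $i$, and let $T=\max_i|\mathcal P(i)|$. We give the root an artificial parent $o$ with $\mathcal P(o)=\emptyset$, and put $\mathcal V_o=\mathcal V\cup\{o\}$. The parent of $j$ is $j^-$. The set $\mathcal V(k)$ consists of $k$ and its descendants. If $t\in\mathcal V(k)$, we write $k\preceq t$ and $(k,t]=\mathcal P(t)\setminus\mathcal P(k)$. For a vector $f$ and a set $S$, we write $f(S)=\sum_{j\in S}f_j$.

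Each node $j\in\mathcal V$ has a flow $x_j$, a set-up variable $y_j$, a finite capacity $a_j\ge0$ and a sign $\sigma_j$. It is an *inflow* node if $\sigma_j=+1$ and an *outflow* node if $\sigma_j=-1$. We consider the program

$$
\begin{aligned}
\min\quad&\sum_{j\in\mathcal V}(\alpha_jx_j+\beta_jy_j)\\
\text{s.t.}\quad&L_i\le\sum_{j\in\mathcal P(i)}\sigma_jx_j\le U_i&&i\in\mathcal V\\
&0\le x_j\le a_jy_j,\quad y_j\in\{0,1\}&&j\in\mathcal V.
\end{aligned}\tag{1}
$$

The costs $\alpha,\beta$ are nonnegative and include the node probabilities. We assume $L_i\le U_i$, allow $L_i=-\infty$ and $U_i=+\infty$, and put $L_o=U_o=0$. The sum $\xi_i=\sum_{j\in\mathcal P(i)}\sigma_jx_j$ is the *state* at node $i$.

Other features are modelled by enlarging the scenario tree. Several activities in one stage become a chain of nodes. To model inventory and backlog at a node $i$ with cumulative demand $b_i$, attach to $i$ a new branch consisting of an outflow node followed by an inflow node. Impose $L=U=b_i$ at the end of this branch. The two new flows are the inventory and the backlog, each with its own limit, unit cost and fixed charge. Every path from the root of the enlarged tree uses variables from a single original scenario.

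### 2.2 Tree sets and scenario bounds

As in [12], the feasible set $X_{\mathcal T}$ of (1) is called the *tree set*. For any program on a scenario tree, the *$K$-scenario bound* $z_K$ is the minimum cost of a point with the following property: its restriction to any subtree formed by at most $K$ scenarios lies in the convex hull of the feasible set of that subtree. Thus $z_1$ is the bound given by all path inequalities. It equals the Lagrangian bound obtained by dualizing non-anticipativity [5].

For $i,\ell\in\mathcal V_o$, define

$$
N(i,\ell)=\{j\in\mathcal P(\ell)\setminus\mathcal P(i):\sigma_j=+1\}\ \cup\ \{j\in\mathcal P(i)\setminus\mathcal P(\ell):\sigma_j=-1\}.
$$

These are the nodes whose flows increase $\xi_\ell-\xi_i$. The following lemma is the standard feasibility criterion for difference constraints, specialized to (1).

**Lemma 1** *Let $c\in\mathbb R_+^{\mathcal V}$. There is an $x$ with $0\le x\le c$ whose states satisfy $L\le\xi\le U$ if and only if*

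$$
c(N(i,\ell))\ge L_\ell-U_i\qquad\text{for all }i,\ell\in\mathcal V_o.\tag{2}
$$

**Proof:** Necessity follows from $L_\ell-U_i\le\xi_\ell-\xi_i\le x(N(i,\ell))$. For sufficiency, put $\xi_j=\min_{i\in\mathcal V_o}\{U_i+c(N(i,j))\}$, which is finite because $U_o=0$. Taking $i=j$ gives $\xi_j\le U_j$, and (2) gives $\xi_j\ge L_j$. In particular $\xi_o=0$. For every $i$, the difference $c(N(i,j))-c(N(i,j^-))$ is either $0$ or $\sigma_jc_j$. Hence $x_j=\sigma_j(\xi_j-\xi_{j^-})$ lies in $[0,c_j]$. □

### 2.3 Pairing

We recall the operation from which tree inequalities are built. Maxima, minima and the addition of a scalar are componentwise.

**Theorem 1** [11] *Let $b_1\le b_2$. If $g_1x+e_1y\ge b_1$ and $g_2x+e_2y\ge b_2$ hold on a set $X\subseteq\mathbb R_+^p\times\mathbb Z_+^n$, then so does*

$$
\max\{g_1,g_2\}\,x+\min\{e_1+(b_2-b_1),\max\{e_1,e_2\}\}\,y\ge b_2.
$$

## 3 From Pairs of Paths to Trees

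### 3.1 The two-path inequalities

**Theorem 2** *Let $i,\ell\in\mathcal V_o$, and let $(A,B,S)$ be a partition of $N(i,\ell)$ into possibly empty sets such that $\Delta=L_\ell-U_i-a(A)>0$. Then the* two-path inequality

$$
x(S)+\Delta\,y(B)\ge\Delta\tag{3}
$$

*is valid for $X_{\mathcal T}$.*

**Proof:** If $y(B)\ge1$, the inequality is immediate. Otherwise $x(B)=0$, and

$$
x(S)\ge x(N(i,\ell))-a(A)\ge\xi_\ell-\xi_i-a(A)\ge\Delta.\qquad\square
$$

Inequality (3) is of flow-cover type [19]. For fixed $i$, $\ell$ and $A$, the inequalities (3) together are equivalent to

$$
\sum_{j\in N(i,\ell)\setminus A}\min\{x_j,\Delta y_j\}\ge\Delta.\tag{4}
$$

Let $Q$ be the linear programming relaxation of (1) strengthened by all inequalities (3), and let $z_Q$ be the minimum cost over $Q$. The proof of Theorem 2 uses constraints from two scenarios only, so $z_Q\le z_2$.

### 3.2 Strength of the two-path inequalities

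**Theorem 3** *Let $\lambda>1$ and $0<\eta\le1/5$, and put*

$$
\mu=\frac{4\lambda}{\lambda-1},\qquad\kappa=\frac{2\lambda}{\eta}+\mu.
$$

*For every $(x,y)\in Q$ there is a random point $(\hat x,\hat y)$ that always belongs to $X_{\mathcal T}$ and satisfies*

$$
\mathbb E\,\hat x\le(\lambda+4\eta\mu)\,x,\qquad\mathbb E\,\hat y\le\kappa\,y.
$$

*Moreover, $\hat x_j\le\lambda x_j$ always holds at every node with $\kappa y_j\ge1$. If $y_j=1$ at every outflow node, the same conclusions hold with $\mu=2\lambda/(\lambda-1)$ and the corresponding $\kappa$.*

**Corollary 1** *Consider a feasible instance of (1), with nonnegative costs and optimal value $z^*$.*

*(a) We have $z_Q\le z_2\le z^*\le27z_Q$.*

*(b) For every $(x,y)\in Q$ and $0<\varepsilon\le1$, we have $z^*\le(1+\varepsilon)\,\alpha x+300\,\varepsilon^{-2}\beta y$.*

**Proof:** For (a), take $\lambda=3/2$ and $\eta=1/5$. Then $\mu=12$, $\kappa=27$ and $\lambda+4\eta\mu=11.1$. For (b), take $\lambda=1+\varepsilon/2$ and $\eta=\varepsilon^2/96$. Then $\mu\le12/\varepsilon$, $4\eta\mu\le\varepsilon/2$ and $\kappa\le288/\varepsilon^2+12/\varepsilon$. □

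## 4 Rounding on a scenario tree

By Lemma 1, it suffices to install random capacities $c_j\le a_j$ that always satisfy (2). Think of node $j$ as offering a lot of size $x_j/y_j$ with probability $y_j$. Lots that are small relative to a requirement can be rounded in batches. The difficulty lies with the large lots. Which lots are large depends on the path segment and on bounds further down the tree, and one choice must serve all segments. The next lemma makes this choice.

### 4.1 A rounding lemma

Suppose each $j\in\mathcal V$ has a *radius* $r_j\ge0$ and a *weight* $\pi_j\ge0$. For $k\preceq t$, $\tau\ge0$ and $n\in\{1,2\}$, define

$$
\pi(k,t;\tau)=\sum_{j\in(k,t]:\ r_j>\tau}\pi_j,\qquad
\rho_n(k,t)=\min\{\tau\ge0:\pi(k,t;\tau)<n\}.
$$

The minimum exists because $\pi(k,t;\cdot)$ is a right-continuous, nonincreasing step function that is eventually zero. Extending the segment $(k,t]$ at either end cannot decrease $\rho_n(k,t)$.

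**Lemma 2** *For any real numbers $u_k$, $k\in\mathcal V_o$, there is a random set $Y\subseteq\mathcal V$ with $\Pr[j\in Y]\le\pi_j$ for all $j$, such that in every outcome*

$$
\min_{k\preceq t}\{u_k+2\,r(Y\cap(k,t])\}\ \ge\ \min_{k\preceq t}\{u_k+\rho_2(k,t)\}\qquad\text{for all }t\in\mathcal V_o.\tag{5}
$$

**Proof:** We call $u_k$ the *ceiling* at $k$. Define deterministic reference levels

$$
v_t=\min_{k\preceq t}\{u_k+\rho_1(k,t)\}.
$$

Since $\rho_1(t,t)=0$ and $\rho_1(k,j)\ge\rho_1(k,j^-)$, they satisfy

$$
v_t\le u_t,\qquad v_j\ge\min\{v_{j^-},u_j\}.\tag{6}
$$

*Construction.* We define random levels $Z_j$ from the top of the tree downwards, starting with $Z_o=u_o$. An outcome is *eligible* at $j$ if $|Z_{j^-}-v_{j^-}|\le r_j$. Among the eligible outcomes, we *lift* a part of total probability $\min\{\pi_j,\Pr[\text{eligible at }j]\}$. This part is taken in increasing order of $Z_{j^-}$, with an independent coin to split the last value if necessary. Put

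$$
Z_j=\begin{cases}\min\{u_j,\ v_{j^-}+r_j\}&\text{if the outcome is lifted at }j,\\ \min\{u_j,\ Z_{j^-}\}&\text{otherwise.}\end{cases}
$$

Let $Y$ be the set of nodes at which the outcome is lifted, so that $\Pr[j\in Y]\le\pi_j$. There are finitely many outcomes, and we discard those of probability zero. The construction has the following property.

(P) If an outcome $\omega$ is eligible but not lifted at $j$, then the outcomes lifted at $j$ have total probability exactly $\pi_j$, and each of them has $Z_{j^-}\le Z_{j^-}(\omega)$.

Before the ceiling is applied, a lift raises the level by an amount in $[0,2r_j]$. Hence

$$
Z_j\ge\min\{Z_{j^-},u_j\},\tag{7}
$$

and $Z_t\le u_k+2r(Y\cap(k,t])$ for all $k\preceq t$. It therefore suffices to show that $Z_t$ is at least the right-hand side of (5).

*The last low ceiling.* Fix $t$ and an outcome $\omega$, and let $\zeta=Z_t(\omega)$. By (7), some ceiling on the path from $o$ to $t$ is at most $\zeta$. Let $k$ be the last node of this path with $u_k\le\zeta$, and put $h=\zeta-v_k\ge0$. All ceilings in $(k,t]$ exceed $\zeta$. Thus (6) and (7) give the following facts on the path from $k$ to $t$.

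(i) In any outcome, a level that exceeds $\zeta$ remains above $\zeta$. Consequently $Z_j(\omega)\le\zeta$ throughout, and $\Phi_j=\Pr[Z_j\le\zeta]$ is positive and nonincreasing.

(ii) In $\omega$, no ceiling in $(k,t]$ is reached. The level equals $v_{j^-}+r_j$ after a lift at $j$, and is otherwise unchanged.

(iii) We have $v_j\ge v_k$ throughout. If $j\preceq j'$ and $v_{j'}\le\zeta$, then $v_j\le v_{j'}$.

Call $j\in(k,t]$ *big* if $r_j>h$. At a big node, (iii) gives

$$
v_{j^-}+r_j>v_k+h=\zeta.\tag{8}
$$

Every outcome lifted at a big node therefore has $Z_j>\zeta$. In particular, $\omega$ is not lifted at any big node.

*The weight of the big nodes.* We prove by induction along the path from $k$ to $t$ that

$$
\pi(k,j;h)\le1-\Phi_j<1.\tag{9}
$$

This holds for $j=k$, and by (i) it is preserved at a node that is not big. Let $j$ be big. We claim that $\omega$ is eligible at $j$. By (i) and (8), we only need to show that $Z_{j^-}(\omega)\ge v_{j^-}-r_j$. There are two cases.

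(a) Suppose $\omega$ is lifted somewhere in $(j,t]$, and let $e$ be the first such node. Then $e$ is not big, so $r_e\le h<r_j$. By (ii), $v_{e^-}\le Z_e(\omega)\le\zeta$, and so $v_{e^-}\ge v_{j^-}$ by (iii). Since $\omega$ is eligible at $e$,

$$
Z_{j^-}(\omega)=Z_{e^-}(\omega)\ge v_{e^-}-r_e>v_{j^-}-r_j.
$$

(b) Suppose $\omega$ is not lifted in $(j,t]$. Then $Z_{j^-}(\omega)=\zeta$. The induction hypothesis gives $\rho_1(k,j^-)\le h$. Hence

$$
v_{j^-}\le u_k+h<\zeta+r_j.
$$

This proves the claim. By (P) and (8), outcomes of total probability $\pi_j$ pass at $j$ from levels at most $\zeta$ to levels above $\zeta$. By (i), none pass in the other direction. Thus $\Phi_j\le\Phi_{j^-}-\pi_j$, which proves (9).

*Conclusion.* Choose $k'\preceq k$ with $v_k=u_{k'}+\rho_1(k',k)$, and put $\tau=\zeta-u_{k'}=h+\rho_1(k',k)$. By (9),

$$
\pi(k',t;\tau)\le\pi(k',k;\rho_1(k',k))+\pi(k,t;h)<2.
$$

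Hence $\rho_2(k',t)\le\tau$, that is, $\zeta\ge u_{k'}+\rho_2(k',t)$. □

### 4.2 Proof of Theorem 3

Fix $(x,y)\in Q$. Call a node $j$ *heavy* if $\kappa y_j\ge1$. Call it *light* if it is not heavy and $x_j>0$. The remaining nodes are *idle*. For a light node we have $y_j>0$. Let $z_j$ be the unique power of two, with integer exponent, such that

$$
\frac{\eta x_j}{2y_j}<z_j\le\frac{\eta x_j}{y_j}.\tag{10}
$$

Put $r_j=2z_j$ and $\pi_j=\mu y_j$ at light nodes, and $r_j=\pi_j=0$ elsewhere.

**Step 1: Batches.** We first install capacities $w_j$. Put $w_j=\min\{a_j,\lambda x_j\}$ at heavy nodes and $w_j=0$ at idle nodes.

Two light nodes belong to the same *class* if they have the same sign and the same $z_j$. For a light node, let $f_j=\lambda x_j/z_j$. By (10),

$$
f_j<2\lambda y_j/\eta<\kappa y_j<1.\tag{11}
$$

Let $F_j$ be the sum of $f_e$ over the nodes $e\in\mathcal P(j)$ in the class of $j$. Draw $\theta$ uniformly from $[0,1)$ and put

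$$
w_j=z_j\big(\lfloor F_j+\theta\rfloor-\lfloor F_j-f_j+\theta\rfloor\big).
$$

Then $w_j=z_j$ with probability $f_j$, and $w_j=0$ otherwise. In particular, $\mathbb Ew_j=\lambda x_j$.

On any segment, the floors belonging to one class telescope. A class $C$ with batch size $z$ therefore satisfies $w(C\cap(k,t])\ge\lambda x(C\cap(k,t])-z$. The powers of two not exceeding $\tau/2$ have sum at most $\tau$. Hence, if $S$ consists of the light nodes in $(k,t]$ that have a given sign and satisfy $r_j\le\tau$, then

$$
w(S)\ge\lambda x(S)-\tau.\tag{12}
$$

This holds for every $\theta$. We keep $\theta$ fixed in Steps 2 and 3.

**Step 2: A consequence of the two-path inequalities.** Let $w^+,r^+,\pi^+$ agree with $w,r,\pi$ at inflow nodes and vanish at outflow nodes. Define $w^-,r^-,\pi^-$ in the opposite way. Let $\rho_2^\pm$ be the function $\rho_2$ for the data $r^\pm,\pi^\pm$, and put

$$
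g^\pm(k,t)=w^\pm((k,t])+\rho_2^\pm(k,t).
$$

We claim that

$$
g^+(k,\ell)+g^-(k,i)\ge L_\ell-U_i\qquad\text{for all }k\in\mathcal V_o\text{ and }i,\ell\in\mathcal V(k).\tag{13}
$$

The left-hand side does not decrease when $k$ is replaced by an ancestor. We may thus take $k$ to be the last common ancestor of $i$ and $\ell$. Write $N=N(i,\ell)$, $\tau^+=\rho_2^+(k,\ell)$ and $\tau^-=\rho_2^-(k,i)$. The left-hand side of (13) is then $w(N)+\tau^++\tau^-$.

Partition $N$ as follows.

- The set $A$ contains the heavy nodes with $a_j\le\lambda x_j$.
- The set $B$ contains the light inflow nodes with $r_j>\tau^+$ and the light outflow nodes with $r_j>\tau^-$.
- The set $S$ contains the remaining nodes.

We have $w(A)=a(A)$, so (13) holds if $\Delta=L_\ell-U_i-a(A)\le0$. Suppose $\Delta>0$. By the definition of $\rho_2^\pm$, the nodes of each sign in $B$ have total weight less than 2. Thus $y(B)<4/\mu=1-1/\lambda$. If $y_j=1$ at every outflow node, then $B$ contains no outflow node, and the smaller value of $\mu$ gives $y(B)<2/\mu=1-1/\lambda$. In either case, (3) yields $\lambda x(S)\ge\Delta$.

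The heavy and idle nodes of $S$ have $w_j=\lambda x_j$. Applying (12) once for each sign gives

$$
w(S)\ge\lambda x(S)-\tau^+-\tau^-\ge\Delta-\tau^+-\tau^-.
$$

Adding $w(A)=a(A)$ proves (13).

**Step 3: Large lots.** By (13), for each $k\in\mathcal V_o$ we can choose a real number $M_k$ with

$$
\max_{\ell\in\mathcal V(k)}\{L_\ell-g^+(k,\ell)\}\ \le\ M_k\ \le\ \min_{i\in\mathcal V(k)}\{U_i+g^-(k,i)\}.\tag{14}
$$

These numbers allow the two signs to be treated separately. Apply Lemma 2 to $r^+,\pi^+$ with ceilings $u_k^+=M_k-w^+(\mathcal P(k))$, obtaining $Y^+$. Apply it to $r^-,\pi^-$ with ceilings $u_k^-=-M_k-w^-(\mathcal P(k))$, obtaining $Y^-$. A node of weight zero is never selected, so $Y^+$ consists of light inflow nodes and $Y^-$ of light outflow nodes. Put $Y=Y^+\cup Y^-$ and

$$
c_j=\begin{cases}w_j+2r_j&j\in Y,\\ w_j&j\notin Y.\end{cases}
$$

Define $c^\pm$ in the same way as $w^\pm$.

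For every $k\preceq\ell$, the left inequality of (14) gives

$$
u_k^++\rho_2^+(k,\ell)=M_k+g^+(k,\ell)-w^+(\mathcal P(\ell))\ge L_\ell-w^+(\mathcal P(\ell)).
$$

The last expression does not depend on $k$. By (5), it is therefore a lower bound on $u_k^++2r(Y^+\cap(k,\ell])$ for every $k\preceq\ell$. Equivalently,

$$
c^+((k,\ell])\ge L_\ell-M_k\qquad(k\preceq\ell).\tag{15}
$$

Similarly, the right inequality of (14) gives $u_k^-+\rho_2^-(k,i)\ge-U_i-w^-(\mathcal P(i))$ for every $k\preceq i$. Then (5) yields

$$
c^-((k,i])\ge M_k-U_i\qquad(k\preceq i).\tag{16}
$$

Adding (15) and (16) at the last common ancestor of $i$ and $\ell$ proves (2).

**Step 4: Feasibility and cost.** By Lemma 1, there is a flow $\hat x$ with $0\le\hat x\le c$ that satisfies all state bounds. Set $\hat y_j=1$ if $c_j>0$, and $\hat y_j=0$ otherwise. At heavy and idle nodes, $c_j\le a_j$ by definition. At light nodes,

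$$
c_j\le5z_j\le5\eta\,x_j/y_j\le a_j.
$$

Hence $(\hat x,\hat y)\in X_{\mathcal T}$ in every outcome.

At idle nodes, $\hat x_j=\hat y_j=0$. At heavy nodes, $\hat x_j\le\lambda x_j$ and $\hat y_j\le1\le\kappa y_j$. At light nodes, $\Pr[j\in Y\mid\theta]\le\mu y_j$ for every $\theta$. By (10) and (11),

$$
\mathbb E\hat x_j\le\lambda x_j+4z_j\mu y_j\le(\lambda+4\eta\mu)x_j,\qquad
\mathbb E\hat y_j\le f_j+\mu y_j\le\kappa y_j.\qquad\square
$$

### 4.3 Separation

There are exponentially many inequalities (3), but the proof uses only one set $A$ for each pair of nodes.

**Theorem 4** *Given a point in the linear programming relaxation of (1), one can, in $O(|\mathcal V|^2T)$ arithmetic operations, either find a violated inequality (3) or certify that the conclusions of Theorem 3 hold for this point. For feasible instances with rational data and nonnegative costs, a deterministic polynomial-time algorithm finds a solution of cost at most $27z_Q$.*

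**Proof:** The set $A$ in Step 2 depends on the point and on $(i,\ell)$, but not on $\theta$. Check (4) for this set and every pair. A failure gives a violated inequality (3), with $B=\{j\in N(i,\ell)\setminus A:\Delta y_j<x_j\}$. If every check succeeds, the proof of Theorem 3 applies unchanged.

For the algorithm, take $\lambda=3/2$ and $\eta=1/5$, and use the round-or-cut method of [6]. Run the ellipsoid method on $Q\cap\{\alpha x+\beta y\le C\}$ with this test in place of exact separation, and stop when a point passes the test. If $C\ge z_Q$, the run must stop at such a point. Since $z_Q$ is a rational number of polynomial size, a binary search over $C$ gives a passing point of cost at most $z_Q$.

It remains to remove the randomness. The estimates in Step 4 bound the expectation of

$$
\sum_j\big(\alpha_jw_j+\beta_j\mathbf 1[w_j>0]\big)+\sum_{j\in Y}(2\alpha_jr_j+\beta_j)
$$

by $27z_Q$. As $\theta$ varies, $w$ takes $O(|\mathcal V|)$ values, and we try each of them. In Lemma 2, each $Z_j$ takes at most $2T+1$ values, and its distribution is computed from that of $Z_{j^-}$. An outcome has positive probability exactly when each of its transitions does. A cheapest outcome can therefore be found by dynamic programming over the pairs $(j,Z_j)$. Lemma 1 then gives the flow. □

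## 5 Stochastic lot-sizing

Let $d_i\ge0$ be the demand at node $i$, and put $b_i=d(\mathcal P(i))$. The stochastic lot-sizing set of [12] is

$$
X_{\rm SLP}=\big\{(s,x,y)\in\mathbb R_+\times\mathbb R_+^{\mathcal V}\times\{0,1\}^{\mathcal V}:\ s+x(\mathcal P(i))\ge b_i,\ x_i\le a_iy_i,\ i\in\mathcal V\big\}.
$$

The inventory at $i\in\mathcal V_o$ is $s_i=s+x(\mathcal P(i))-b_i$, so $s_o=s$ is the initial inventory. Inventories, production and set-ups have arbitrary nonnegative, node-dependent costs.

Take $i\in\mathcal V_o$, $\ell\in\mathcal V$ and a partition $(A,B,S)$ of $\mathcal P(\ell)\setminus\mathcal P(i)$ with $\Delta=b_\ell-b_i-a(A)>0$. The inequalities

$$
s+x(\mathcal P(i))\ge b_i,\qquad
s+x\big(\mathcal P(\ell)\setminus(A\cup B)\big)+\sum_{j\in B}a_jy_j\ge b_\ell-a(A)
$$

are valid for the paths to $i$ and $\ell$, respectively. Pairing them by Theorem 1 and subtracting $b_i$ gives

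$$
s_i+x(S)+\sum_{j\in B}\min\{a_j,\Delta\}\,y_j\ge\Delta.\tag{17}
$$

**Theorem 5** *Let $(s,x,y)$ belong to the linear programming relaxation of $X_{\rm SLP}$ and satisfy all inequalities (17). There is a random point of $X_{\rm SLP}$ such that*

$$
\hat s_i\le1.5\,s_i\ \text{ always, for all }i\in\mathcal V_o,\qquad\mathbb E\hat x\le6.3\,x,\qquad\mathbb E\hat y\le21\,y.
$$

*For nonnegative costs, the inequalities (17) therefore leave an integrality gap of at most 21, for every tree and all capacities.*

**Proof:** We build an instance of (1). The original nodes are inflow nodes without state bounds. Insert above the root an inflow node with flow $s_o$, also without state bounds. To each $i\in\mathcal V$, attach an outflow leaf $i'$ with flow $s_i$ and $L_{i'}=U_{i'}=b_i$. Give every new node the set-up value 1 and a capacity larger than all $b_i$ and $s_i$. The extended point satisfies the linear constraints of (1).

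Consider an inequality (3) of this instance. Since $\Delta>0$, its pair of nodes is $(i',\ell')$ or $(o,\ell')$, and $A$ contains no new node. Put $i=o$ in the second case. The set $N$ consists of the original nodes in $\mathcal P(\ell)\setminus\mathcal P(i)$ and the new node with flow $s_i$. If the new node lies in $B$, then (3) holds because its set-up value is 1. If it lies in $S$, then (3) follows from (17).

Thus the extended point lies in $Q$, and every outflow node has set-up value 1. Apply Theorem 3 with $\lambda=3/2$, $\eta=1/5$, $\mu=6$ and $\kappa=21$. The equations at the new leaves ensure that their rounded flows are the inventories of the rounded solution. □

The second scenario in (17) is essential.

**Example 1** The root $0$ has zero demand and zero costs, and the initial inventory is free. Its two equally likely children $1$ and $2$ have demands $n-1$ and $n$, where $n\ge2$. Each child has set-up cost 1, unit holding cost 1 and no production cost. All capacities equal $n$. An integer solution either sets up at node 2 or holds at least one unit at node 1. Its expected cost is therefore at least $1/2$.

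Consider the point

$$
s=0,\qquad(x_0,y_0)=(n-1,1),\qquad(x_1,y_1)=(0,0),\qquad(x_2,y_2)=(1,1/n).
$$

Its expected cost is $1/(2n)$. On the first scenario it is an integer solution. On the second, it is a convex combination of the solutions $(x_0,y_0,x_2,y_2)=(n,1,0,0)$ and $(0,1,n,1)$, with weights $1-1/n$ and $1/n$. Hence $z^*\ge n\,z_1$. The point is cut off by $s_1+y_2\ge1$, which is of the form (17). □

### 5.1 The uncapacitated case

Suppose that $a_j\ge\max\{b_k:k\in\mathcal V(j)\}$ for all $j$. Then $\Delta>0$ forces $A=\emptyset$, and (17) becomes

$$
s+x(\mathcal P(i)\cup S)+(b_\ell-b_i)\,y(B)\ge b_\ell.\tag{18}
$$

This is a lot-sizing tree inequality of [12, Theorem 8], with generating set $R=\{i,\ell\}$, or $R=\{\ell\}$ if $i=o$. For each pair, the most violated inequality is found by comparing $x_j$ with $(b_\ell-b_i)y_j$ at each node. We obtain the following.

**Corollary 2** *For uncapacitated stochastic lot-sizing with nonnegative demands and costs, the tree inequalities with $|R|\le2$ leave an integrality gap of at most 21. The subfamily (18) suffices, and it can be separated exactly in $O(|\mathcal V|^2T)$ arithmetic operations.*

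## 6 Several state variables

### 6.1 States with common set-ups

Consider $m$ systems of the form (1) on the same tree. System $p$ has its own flows $x^p$, signs, capacities and state bounds, and all systems share the vector $y$. This includes multi-item stochastic lot-sizing with a joint set-up at each node and item-specific capacities. Let $Q^p$ be the polyhedron $Q$ of system $p$.

**Theorem 6** *Suppose $(x^p,y)\in Q^p$ for $p=1,\ldots,m$. There is a random solution, always feasible for all $m$ systems, whose expectation is componentwise at most*

$$
\min\{27m,\ 24+24\ln(mT^2)\}\cdot(x^1,\ldots,x^m,y).
$$

*For nonnegative costs, this factor bounds the integrality gap.*

**Proof:** For the first bound, round each system by Theorem 3 and take the union of the set-ups.

For the second, let $\gamma=24+24\ln(mT^2)$. In this proof a node is heavy if $\gamma y_j\ge1$ and light otherwise, so light nodes have $y_j<1/24$. Put $q_j^p=x_j^p/y_j\le a_j^p$, with $q_j^p=0$ if $y_j=0$. A *range* is a set of the form

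$$
\{j\in(k,t]:\ j\text{ is light},\ \sigma_j^p=\sigma,\ q_j^p>\tau\},
$$

where $p$ is a system, $\sigma$ a sign, $k\preceq t$ and $\tau\ge0$. Consecutive nodes of a range again form a range. A given node is the last node of at most $mT^2$ ranges: there are $m$ choices of $p$, at most $T$ choices of $k$, and at most $T$ nonempty sets as $\tau$ varies.

We construct a set $Y$ that meets every range $R$ with $y(R)\ge1/6$. Put each light node $j$ into $Y_1$ independently, with probability $24\ln(mT^2)\,y_j$. Independently, draw $\theta$ uniformly from $[1/12,1/6]$. Put $j$ into $Y_2$ if some range $R$ with last node $j$ satisfies

$$
y(R\setminus\{j\})<\theta\le y(R)\qquad\text{and}\qquad(R\setminus\{j\})\cap Y_1=\emptyset.
$$

Let $Y=Y_1\cup Y_2$. Given a range with $y(R)\ge1/6$, consider its shortest initial part whose $y$-sum is at least $\theta$. This part meets $Y$, as required.

For a fixed $R$, the first condition has probability at most $12y_j$. It can hold only if $y(R\setminus\{j\})\ge1/24$, in which case the second has probability at most $1/(mT^2)$. A union bound gives $\Pr[j\in Y_2]\le12y_j$. Thus $\Pr[j\in Y]\le\gamma y_j$.

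Any range can be cut into consecutive pieces with $y$-sums in $[1/6,1/3]$, leaving a remainder with $y$-sum below $1/6$. Hence

$$
|R\cap Y|\ge3y(R)-1\qquad\text{for every range }R.\tag{19}
$$

Set up at the heavy nodes and at the nodes of $Y$. Put $c_j^p=\min\{a_j^p,3x_j^p\}$ at heavy nodes, $c_j^p=q_j^p$ on $Y$, and $c_j^p=0$ elsewhere. Then $c^p\le a^p$ and $\mathbb Ec^p\le\gamma x^p$, and each set-up has probability at most $\gamma y_j$.

It remains to verify (2). Fix $p,i,\ell$, drop the superscript, and write $N=N(i,\ell)$. Let $A$ be the set of heavy nodes of $N$ with $a_j\le3x_j$. As before, we may assume that $\Delta=L_\ell-U_i-a(A)>0$. Let $N'$ be the set of light nodes of $N$. For each $\tau\ge0$, the set $N_\tau=\{j\in N':q_j>\tau\}$ is a disjoint union of two ranges. By (19),

$$
c(N')\ge\int_0^\Delta|N_\tau\cap Y|\,d\tau\ge\int_0^\Delta\big(3y(N_\tau)-2\big)\,d\tau=3\sum_{j\in N'}\min\{x_j,\Delta y_j\}-2\Delta.
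$$

The heavy nodes of $N\setminus A$ have $c_j=3x_j$. Thus (4) gives $c(N\setminus A)\ge3\Delta-2\Delta=\Delta$. Since $c(A)=a(A)$, condition (2) holds, and Lemma 1 completes the proof. □

Set cover is a special case on a single path, with a node for each set and a state for each element. Hence, unless P = NP, no polynomial-time algorithm for this model has an approximation factor $o(\log m)$ [20].

### 6.2 States that exchange flow

The situation changes if a flow may be an outflow of one state and an inflow of another, as in a two-echelon system.

**Theorem 7** *For every integer $K\ge1$ and every $0<\varepsilon<1$, there is a program with two states that exchange flow, one binary variable and nonnegative costs, such that $z^*=1$ and $z_K\le\varepsilon$.*

**Proof:** Let $n=K+1$. The tree consists of a path $0,1,\ldots,2n$ and a leaf $j'$ attached to each $j\ge1$. Both states start at zero. At the root, a flow $0\le x_0\le y_0$ enters state 1, where $y_0$ is binary. At each odd node $j$, a flow $x_j\in[0,2]$ moves from state 1 to state 2. At each even node $j\ge2$, a flow $x_j\in[0,2]$ enters state 2 from outside. Leaf $j'$ has no flow and requires state 2 to equal $j$. Node $2n$ requires state 1 to be at least $\varepsilon-n$. The objective is $y_0$.

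The leaves force $x_j=1$ for all $j\ge1$. Hence $x_0\ge\varepsilon$ and $z^*=1$.

Consider the point with $x_0=y_0=\varepsilon$ and $x_j=1$ for $j\ge1$. Any collection of at most $K$ scenarios omits the leaf $j'$ of some odd node $j$. Keep the other flows at 1, and take

$$
(x_0,y_0,x_j,x_{j+1})=(0,0,1-\varepsilon,1+\varepsilon)\qquad\text{or}\qquad(1,1,2-\varepsilon,\varepsilon).
$$

Both choices satisfy every constraint except the one at $j'$. Their combination with weights $1-\varepsilon$ and $\varepsilon$ is the given point. Thus $z_K\le\varepsilon$. □

## 7 Conclusions and future research

For fixed-charge programs with one state variable and nonnegative costs, two is the smallest number of scenarios per cut that guarantees a bounded integrality gap. In stochastic lot-sizing, a single pairing step reaches this guarantee on every scenario tree.

We do not claim that the constants 27 and 21 are tight. They cannot be reduced below 2, as a standard knapsack example shows. Take a path of $n\ge2$ inflow nodes with capacities $n-1$, set-up costs 1 and a final requirement of $n$. The optimum is 2, while the point $x_j=1$, $y_j=1/(n-1)$ satisfies all the inequalities. Determining the exact gap is open. So is the question of whether $z^*/z_K$ tends to 1, uniformly over the instances of (1), as $K$ grows.

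For common set-ups, we do not know whether Theorem 6 holds with a factor $O(\log(2m))$ on trees of arbitrary depth. Finally, the inequalities (3) apply to any one-state relaxation of a larger model, in the way that path inequalities are used in deterministic fixed-charge networks [21]. Their computational value in that role remains to be tested.
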